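# Pay for Agreement Too: The Sharp Label Complexity of No-Regression Verdicts for Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model update changes a fraction $\rho$ of predictions, its accuracy can be certified to tolerance $\varepsilon$ with about $\rho^2/\varepsilon^2$ labels, all spent on disagreements (Balachandran, 2026). We determine how much of this saving survives for expected calibration error. Below $\rho=\varepsilon/2$ no labels are needed. At any constant factor above this threshold the cost is of order $\varepsilon^{-2}$, and the labels must be bought where the models agree. From there the cost grows logarithmically. As $\rho\to0$ and $\rho/\varepsilon\to\infty$, the minimax expected number of labels for a certificate with error probability $\delta$ is
$$
(1+o(1))\,\frac{\log(\rho/\varepsilon)}{\sqrt{2\pi e}\;\varepsilon^2}\,\log\frac1\delta .
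$$
The lower bound holds for every adaptive auditor. The matching protocol, in essence, keeps labeling a score bin while its mean residual exceeds one standard error. The same formula with $\rho=1$ gives the cost of certifying a single model. This removes one logarithm from the $\varepsilon^{-2}\log^2(1/\varepsilon)$ rate of multilevel Monte Carlo and shows that the other is necessary.

## 1 Introduction

Before a candidate model replaces an incumbent, an operator wants evidence that it is no worse. Balachandran (2026) shows that this evidence is cheap when quality is an average loss. Points on which the two models agree contribute nothing to the difference in risk. An update with disagreement rate $\rho$ therefore needs no labels when $\rho$ is below the tolerance $\varepsilon$, and $\widetilde\Theta(\rho^2/\varepsilon^2)$ labels otherwise.

That paper names calibration error as a target outside its main theory, and offers an extension to losses that are Lipschitz in the score. The extension covers per-example losses such as the Brier score. Expected calibration error (ECE) is different, because it averages the residuals within each score bin before taking absolute values. A few changed predictions can cancel or reinforce the residual of all the unchanged predictions in their bin. We ask how far disagreement-based auditing can be pushed for ECE, and we answer down to the leading constant.

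**Where the cost comes from.** The auditor needs the average absolute residual over many bins. Distinguishing a residual of size $r$ from zero takes about $r^{-2}$ labels. Between $\varepsilon$ and $\rho$ there are about $\log(\rho/\varepsilon)$ possible sizes, and a regression can be spread evenly over them. A well-calibrated bin looks the same whichever size the auditor is searching for, so every size has to be paid for separately. Finding the cheapest search is an optimal stopping problem. Its solution abandons a bin when the $t$-statistic falls to $1$, and $1/\sqrt{2\pi e}$ is the standard normal density at that point.

**Contributions.**

1. **A threshold.** The zero-label certificate survives for $\rho<\varepsilon/2$. At any constant factor above this, $\Omega(\varepsilon^{-2})$ labels on agreements are necessary. A similar lower bound holds for other standard calibration measures (Lemma 1, Proposition 7).
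2. **A protocol.** We give an anytime-valid audit whose label bound does not depend on the number of bins (Theorems 4 and 6).
3. **A matching lower bound.** No adaptive auditor improves its leading constant for small updates (Theorem 9, Corollary 10).
4. **One model, and few bins.** We obtain the sharp constant for a single model. For models with at most $m$ score values, the rate at fixed confidence is $\Theta(\varepsilon^{-2}\log\min\{m,2\rho/\varepsilon\})$ (Corollaries 11 and 12).

## 2 Related Work

**Auditing updates.** Renggli et al. (2019) label only disagreements when testing a new model, and Balachandran (2026) proves matching bounds for that strategy. Other recent work studies labeling designs for update decisions (Zhou et al., 2026) and slice-wise verdicts (Zhang et al., 2026). We know of no earlier characterization for calibration error.

**Measuring calibration.** Kumar et al. (2019) and Lee et al. (2023) study estimation and testing from passively labeled samples, where the cost depends on the number of bins or on smoothness. Błasiok et al. (2023) compare calibration measures that can be estimated without such dependence. Ji et al. (2021) choose bins actively with Bayesian methods. Our results give the minimax cost of active labeling.

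**Nested expectations.** ECE has the form $\mathbb E\,|\mathbb E[\xi\mid V]|$. Multilevel Monte Carlo estimates such a quantity at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ without regularity assumptions (Giles, 2015). The cost falls to $O(\varepsilon^{-2})$ if the conditional mean is rarely near zero (Giles and Goda, 2019), but nearly calibrated models violate that condition. To our knowledge, the assumption-free complexity was known only to lie between these two rates. We borrow randomized multilevel sums and half-sample differences from Rhee and Glynn (2015) and Blanchet and Glynn (2015). Data-dependent inner sample sizes appear in Giles and Haji-Ali (2019).

**Populations of coins.** Lee and Valiant (2021) find the optimal adaptive cost of estimating the fraction of positively biased coins when the biases are separated by a known gap. They abandon coins early, and their lower bound controls the information per flip of a single coin. We follow both ideas. In our problem there is no gap, and all scales contribute at once. Wang et al. (2022) treat means, quantiles and related functionals of a population of bandit arms.

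**Sequential analysis.** Removing stopping bias through sufficiency goes back to Girshick et al. (1946). Our way of realizing prescribed survival probabilities is close to the reverse-martingale method of Łatuszyński et al. (2011). The critical role of the boundary $|S_n|=\sqrt n$ is classical (Blackwell and Freedman, 1964; Shepp, 1967).

## 3 Setting and the Zero-Label Certificate

Let $(X_t,Y_t)$ be an i.i.d. stream with $Y_t\in\{0,1\}$. An incumbent $f$ and a candidate $g$ map inputs to scores in $[0,1]$. Each takes finitely many values, with no bound on how many. Define
$$
\mathrm{ECE}(f)=\mathbb E\,\big|\mathbb E[Y\mid f(X)]-f(X)\big|,\qquad \Delta=\mathrm{ECE}(g)-\mathrm{ECE}(f).
$$
Unlabeled traffic is free, and we idealize this by giving the auditor the law of $X$. Each label costs one unit and may be requested on the basis of everything seen so far. By waiting, the auditor can obtain labeled draws from any set of positive mass.

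**Verdicts.** Fix $\delta\in(0,\frac12]$. An update is *benign* if $\Delta\le0$. An auditor is *valid* if both of the following hold.

- When $\Delta\ge\varepsilon$, the probability that it ever issues SAFE is at most $\delta$.
- When the update is benign, it issues SAFE with probability one.

Let $N^\star(\rho,\varepsilon,\delta)$ be the infimum, over valid auditors, of the worst-case expected label count on benign updates with $\mathbb P(f\ne g)\le\rho$. If benign updates need only be certified with probability $1-\delta$, our lower-bound proofs give $\mathrm{kl}(1-\delta,\delta)$ in place of $\log(1/\delta)$, where $\mathrm{kl}$ is the binary relative entropy.

**Bins.** For a score $v$, let $\mathcal B_v=\{f=v\}\cup\{g=v\}$ and $w_v=\mathbb P(\mathcal B_v)$. Put $W=\sum_v w_v\in[1,1+\rho]$ and $\rho_v=\mathbb P(f\neq g\mid\mathcal B_v)$. A labeled draw from $\mathcal B_v$ yields
$$
\xi=(Y-v)\mathbf 1\{f=v\},\qquad \xi'=(Y-v)\mathbf 1\{g=v\},\qquad \xi''=\xi'-\xi,
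$$
with means $\mu_v,\mu_v',\mu_v''$. Both $\xi$ and $\xi'$ lie in $[-v,1-v]$, so their variances are at most $\frac14$. Each disagreement belongs to exactly two bins. Hence
$$
\Delta=\sum_v w_v\big(|\mu'_v|-|\mu_v|\big),\qquad |\mu_v''|\le\rho_v,\qquad \mathbb E\,\xi''^2\le\rho_v,\qquad \sum_v w_v\rho_v\le2\rho. \tag{1}
$$

**Lemma 1 (Zero-label certificate).** $|\Delta|\le2\rho$. In particular, $N^\star=0$ when $\rho<\varepsilon/2$.

*Proof.* By (1), $|\Delta|\le\sum_v w_v|\mu_v''|\le2\rho$. ∎

## 4 The Probe Protocol

The protocol repeats a randomized experiment, called a *probe*, whose output has mean close to $\Delta$. Fix constants $M\ge1$ and $\gamma\in(0,\frac14]$, and write
$$
L=\log(\rho/\varepsilon),\qquad K=\log^2L,\qquad \kappa=1/\sqrt{2\pi e}.
$$
We take $L$ large in terms of $M$ and $\gamma$.

### 4.1 Deciding when to abandon a bin

A probe picks a bin $v$ with probability $w_v/W$. Let $\bar\rho_v=\max\{\rho,\rho_v\}$. Let $n_0$ and $n_1$ be the powers of two in $[2\bar\rho_v^{-2},4\bar\rho_v^{-2})$ and $[K^4\varepsilon^{-2},2K^4\varepsilon^{-2})$, respectively.

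For $n$ observations with mean $\bar\xi_n$ and unbiased sample variance $\hat\sigma_n^2$, define
$$
U_n[\xi]=\bar\xi_n^{\,2}-\frac{\hat\sigma_n^2}{n}=\frac{1}{n(n-1)}\sum_{i\ne j}\xi_i\xi_j,
\qquad R_n[\xi]=U_n[\xi]-\frac{n\,\bar\xi_n^{\,4}}{K^3}.
$$
The statistic $U_n$ is positive exactly when $|\bar\xi_n|$ exceeds one standard error. The quartic term switches it off once the sign of the mean is clear. Set
$$
H_n=\max\{0,\;R_n[\xi],\;R_n[\xi'],\;M R_n[\xi'']\},
\qquad
y(n)=\sqrt{\min\Big\{1,\max\Big\{L^{-1/2},\frac{\log(1/(\varepsilon^2n))}{2L}\Big\}\Big\}}.
$$
The target survival probabilities are
$$
r_{n_0}=\frac1{n_0\sqrt L},\qquad r_n=\frac{H_n+1/(Kn)}{L\,y(n)}\quad(n_0<n\le n_1). \tag{2}
$$

With probability $r_{n_0}$ the probe becomes alive and buys $n_0$ labels in its bin. Otherwise it ends at no cost. A probe that is alive after $n<n_1$ labels buys one more. It then stays alive with probability $r_{n+1}/\bar r_{n+1}$, where $\bar r_{n+1}$ is the average of $r_n$ over the $n+1$ samples obtained by leaving out one observation. Let $I_n$ indicate that the probe is alive after step $n$.

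### 4.2 The output of a probe

Define the thresholded absolute value
$$
T_n(x)=\min\{|x|,\;2(|x|-K/\sqrt n)_+\}.
$$
It is $2$-Lipschitz, nondecreasing in $n$, and within $K/\sqrt n$ of $|x|$. It vanishes for $|x|\le K/\sqrt n$ and equals $|x|$ for $|x|\ge2K/\sqrt n$.

At each $n=2n_0,4n_0,\dots,n_1$, split the sample uniformly at random into halves, with means $\bar\xi^{(1)}$ and $\bar\xi^{(2)}$. Put
$$
\Gamma_n[\xi]=T_n(\bar\xi_n)-\tfrac12T_{n/2}(\bar\xi^{(1)})-\tfrac12T_{n/2}(\bar\xi^{(2)}),\qquad D_n=\Gamma_n[\xi']-\Gamma_n[\xi].
$$
With $D_{n_0}=T_{n_0}(\bar\xi'_{n_0})-T_{n_0}(\bar\xi_{n_0})$, the output is
$$
Z=W\sum_{n=n_0,2n_0,\dots,n_1}\frac{I_n}{r_n}\,D_n. \tag{3}
$$

### 4.3 The verdict

First run $\lceil\gamma L\varepsilon^{-2}\log(1/\delta)\rceil$ pilot probes. Let $V$ be their average value of $Z^2$, plus $\gamma L$. Then run fresh probes, and let $\widetilde Z_i$ be their outputs clipped to $\pm L^{7/8}/\varepsilon$. Issue SAFE as soon as
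$$
S_k:=\sum_{i\le k}\frac{\varepsilon}{V}\Big(\frac\varepsilon2-\widetilde Z_i\Big)\;\ge\;(1+2\gamma)\log\frac1\delta. \tag{4}
$$

## 5 Theory

Constants in $O(\cdot)$ are absolute. Terms $o(1)$ vanish as $L\to\infty$ with $M$ and $\gamma$ fixed, uniformly in the instance and in $\delta$. Proofs are in Appendix B.

### 5.1 Validity

Think of an infinite labeled sequence as drawn in advance from the chosen bin, so that $r_n$ and $D_n$ are defined whether or not the probe survives.

**Lemma 2 (Survival probabilities).** The ratios $r_{n+1}/\bar r_{n+1}$ are at most one. Given the bin and the unordered first $n$ observations, the probability that $I_n=1$ is $r_n$.

**Lemma 3 (Mean and tails).** $|\mathbb EZ-\Delta|=o(\varepsilon)$ and $\mathbb EZ^4\le L^{5/2}\varepsilon^{-2}$.

**Theorem 4 (Anytime validity).** For all sufficiently large $L$, the protocol is valid.

### 5.2 Label-complexity upper bound

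A bin with a large residual adds variance, and a bin with a small residual consumes labels. The function $y$ balances the two.

**Lemma 5 (Cost and variance).** For every instance there is $\bar y\in[0,1]$ such that
$$
\mathbb E[\text{labels per probe}]\le2\kappa(1-\bar y)+O(M\sqrt\rho)+o(1),
$$
$$
\mathbb EZ^2\le L\big(\bar y+O(M^{-1/2}+\rho)+o(1)\big).
$$

**Theorem 6 (Labels to a certificate).** On every benign update with disagreement at most $\rho$, the protocol uses in expectation at most
$$
\Big(1+O\big(\gamma+M^{-1/2}+M\sqrt\rho\big)+o(1)\Big)\,\frac{\kappa L}{\varepsilon^2}\log\frac1\delta
$$
labels.

### 5.3 Matching lower bounds

The bounds in Proposition 7 and Theorem 9 count only labels on points where $f=g$. They therefore also show that an auditor that labels only disagreements cannot be valid.

**Proposition 7 (The threshold).**

(a) If $0<v\le\frac13$, $\varepsilon\le v/4$ and $\rho\ge\varepsilon/(2-3v)$, then $N^\star\ge\frac{v}{2\varepsilon^2}\log\frac1\delta$.

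(b) Replace ECE by any measure that vanishes on calibrated models and is at least $|\mathbb E[Y-f(X)]|$. If $\varepsilon\le\frac1{12}$ and $\rho\ge2\varepsilon$, then $N^\star\ge\frac1{3\varepsilon^2}\log\frac1\delta$.

Both bounds hold for models with at most two score values.

Part (a) shows that the constant $\frac12$ in Lemma 1 is best possible. Part (b) covers binned ECE, smooth calibration error and distance to calibration.

The logarithm requires many bins. We draw the bias of each bin from one of two symmetric priors on a parameter $a\in[-\rho,\rho]$. Let $a_0=\varepsilon e^{\gamma L}$. The prior $G_0$ has an atom of mass $\sqrt\gamma$ at zero, and the distribution function of $|a|$ is
$$
F(r)=\sqrt{\log(r/\varepsilon)/L}\qquad(a_0\le r\le\rho).
$$
For $0<\lambda\le20\varepsilon$, let $dG_1=(1+\theta)\,dG_0$. Here $\theta(a)=\lambda F(|a|)/|a|$ for $a\neq0$, and $\theta(0)$ is chosen so that $\int\theta\,dG_0=0$. Since $\|\theta\|_\infty\le\gamma^{-1/2}\lambda/a_0=o(1)$, this is a probability measure.

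**Lemma 8 (Information per label).** Draw $a\sim G_0$ and observe i.i.d. signs of mean $\tanh a$ up to a bounded, possibly randomized, stopping time $\nu$. The posterior mean $\hat\theta$ of $\theta(a)$ satisfies
$$
\mathbb E\,\hat\theta^2\le\big(1+O(\gamma)+o(1)\big)\frac{\lambda^2}{8\kappa L}\,\mathbb E\nu .
$$

**Theorem 9 (Lower bound for all auditors).** For every valid auditor there is a benign update with disagreement at most $\rho$ on which it labels, in expectation, at least
$$
(1-o(1))\,\frac{\kappa L}{\varepsilon^2}\log\frac1\delta
$$
points where the two models agree.

**Corollary 10 (The value of a small update).** As $\rho\to0$ and $\rho/\varepsilon\to\infty$, uniformly in $\delta\le\frac12$,
$$
N^\star(\rho,\varepsilon,\delta)=(1+o(1))\,\frac{\log(\rho/\varepsilon)}{\sqrt{2\pi e}\;\varepsilon^2}\log\frac1\delta .
$$
For all $\varepsilon$ below an absolute constant and all $\rho\in[\varepsilon,1]$, we have $N^\star=\Theta\big(\varepsilon^{-2}\log(2\rho/\varepsilon)\log(1/\delta)\big)$.

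For accuracy, halving the disagreement rate divides the label cost by four. For calibration error it only lowers the logarithm by a constant.

### 5.4 One model, and few bins

**Corollary 11 (One model).** Replace $\mathrm{ECE}(f)$ by a known target $\beta$, so that $\Delta=\mathrm{ECE}(g)-\beta$. As $\varepsilon\to0$, the minimax label cost over all models and targets is $(1+o(1))\,\kappa\varepsilon^{-2}\log(1/\varepsilon)\log(1/\delta)$.

**Corollary 12 (Few bins).** Fix $\delta$. If each model takes at most $m\ge2$ values, then for small $\varepsilon$ and all $\rho\in[\varepsilon,1]$ the minimax label cost is $\Theta\big(\varepsilon^{-2}\log\min\{m,2\rho/\varepsilon\}\big)$.

## 6 Limitations and Scope

**Unlabeled traffic.** We count only labels. Waiting for points in a rare bin can consume much traffic, and the upper bounds assume that the bin masses are known.

**Asymptotics.** The error terms vanish slowly. The protocol is designed to attain the limiting constant, and we make no empirical claim for it.

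**Large updates.** For two models with $\rho$ bounded away from zero, we determine the rate but not the constant.

**Other measures.** The logarithmic law concerns ECE with binary labels. For other calibration measures we prove only Proposition 7(b).

## 7 Conclusion

The zero-label tier of disagreement-based auditing extends to calibration error, but the $\rho^2/\varepsilon^2$ rate does not. Above the threshold $\rho=\varepsilon/2$, the auditor must label unchanged predictions, and the size of the update enters the cost only through $\log(\rho/\varepsilon)$. A square-root stopping boundary gives both the optimal protocol and the proof that it cannot be improved.

## Appendix A: The Square-Root Boundary

Let $c=1/(4\kappa)=\sqrt{2\pi e}/4$. For $u\ge0$ define
$$
\psi(u)=\int_0^\infty\frac{\sinh(zu)e^{-z^2/2}-zu}{z^3}\,dz,\qquad
J(u)=\int_1^\infty\frac{\cosh(zu)e^{-z^2/2}}{z^3}\,dz,
$$
and let $h(u)=\psi(u)+\alpha(u^2-1)+c$, where $\alpha=-\psi'(1)/2$.

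**Lemma 13.** We have $h\ge0$, and $h(u)/J(u)\to1$ as $u\to\infty$. Let $B$ be a standard Brownian motion and put $Q_t=t\,h(|B_t|/\sqrt t)$, with $Q_0=0$. For every smooth nonincreasing $\omega\ge0$ and every bounded, possibly randomized, stopping time $\tau$,
$$
\mathbb E[\omega(\tau)Q_\tau]\le c\;\mathbb E\int_0^\tau\omega(t)\,dt .
$$

*Proof.* The function
$$
\Psi(t,s)=t\,\psi(s/\sqrt t)=\int_0^\infty a^{-3}\big(\sinh(as)e^{-a^2t/2}-as\big)\,da
$$
satisfies $\partial_t\Psi+\frac12\partial_s^2\Psi=0$. Hence $\psi''-u\psi'+2\psi=0$. The polynomial $u^2-1$ solves the same equation, so the Wronskian is
$$
2u\,\psi(u)-(u^2-1)\psi'(u)=\psi'(0)\,e^{u^2/2}.
$$
Integration by parts gives $\psi'(0)=\int_0^\infty z^{-2}(e^{-z^2/2}-1)\,dz=-\sqrt{\pi/2}$. Setting $u=1$ gives $\psi(1)=-c$, and so $h(1)=h'(1)=0$. The integral formula shows $\psi''\ge0$. It also shows $\psi'(1)\le0$, because $\cosh z\le e^{z^2/2}$. Thus $h$ is convex, and therefore nonnegative.

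The part of $\psi$ with $z\le1$ is $O(e^u)$, and the rest is $J(u)+O(1+u)$. So $h=J+O(e^u)$. Since $J(u)$ is at least a constant times $e^{3u}$, we get $h/J\to1$. Also $\mathbb EJ(|B_1|)=\frac12$, so $\mathbb EQ_t=O(t)$.

Write $Q_t=\Psi(t,|B_t|)+\alpha(B_t^2-t)+ct$. By the Itô–Tanaka formula, for $t\ge t_0>0$ the process $Q_t-ct$ is a local martingale plus a local-time term. The coefficient of that term is $\sqrt t\,\psi'(0)<0$. As $Q\ge0$ and $\omega'\le0$, the process $\omega(t)Q_t-c\int_0^t\omega$ is a local supermartingale. It is bounded below on bounded intervals, so it is a supermartingale. Apply optional stopping at $\tau\vee t_0$, and let $t_0\to0$ using Fatou's lemma. ∎

## Appendix B: Proofs

We write $\mathbb E_v$ for the average over the bin chosen by a probe, and drop the subscript $v$ from the means. From (1) and the definitions,
$$
\mathbb E_v\rho_v\le2\rho,\qquad \mathbb E_v[\bar\rho_v/\rho]\le3,\qquad nH_n\le \frac{MK^3}4,\qquad -\frac1{4\sqrt L}\le\frac{d\log y}{d\log n}\le0. \tag{5}
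$$

### B.1 Proof of Lemma 2

For $n=n_0$, (5) gives $r_{n_0+1}\le MK^3/(n_0L^{3/4})\le r_{n_0}=\bar r_{n_0+1}$.

Let $n>n_0$, and consider $n+1$ numbers in $[-1,1]$ with mean $x$. The leave-one-out average of $U_n$ is $U_{n+1}$. The leave-one-out means are $x+e_i$, where the $e_i$ average to zero and $|e_i|\le2/n$. Since $(x+e)^4\le x^4+4x^3e+8x^2e^2+3e^4$,
$$
n\operatorname{avg}_i(x+e_i)^4-(n+1)x^4\le-x^4+\frac{32x^2}{n}+\frac{48}{n^3}\le\frac{304}{n^2}.
$$
By convexity of the maximum, the leave-one-out average of $H_n$ is at least $H_{n+1}-304M/(K^3n^2)$. Therefore
$$
L\,y(n)\,(\bar r_{n+1}-r_{n+1})\ge\frac1{Kn(n+1)}-\frac{304M}{K^3n^2}-\Big(\frac{y(n)}{y(n+1)}-1\Big)\Big(H_{n+1}+\frac1{K(n+1)}\Big).
$$
By (5) the last term is $O(MK^3/(n^2\sqrt L))$. The right side is thus positive for large $L$.

The second claim follows by induction, and it holds at $n_0$ by construction. Given the unordered first $n$ observations and the next observation, $I_n=1$ has probability $r_n$, because the next observation is independent of the past. By exchangeability, given only the unordered first $n+1$ observations, it has probability $\bar r_{n+1}$. Multiplying by $r_{n+1}/\bar r_{n+1}$ completes the step. ∎

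### B.2 Proof of Lemma 3

Fix the bin. The variable $D_n$ depends only on the unordered sample and an independent split. Lemma 2 therefore gives
$$
\mathbb E\big[(I_nD_n/r_n)^k\big]=\mathbb E\big[D_n^k/r_n^{k-1}\big]\qquad(k=1,2,4). \tag{6}
$$
For $k=1$, the expectation of the sum in (3) telescopes to $\mathbb E[T_{n_1}(\bar\xi'_{n_1})-T_{n_1}(\bar\xi_{n_1})]$. This is within $O(K/\sqrt{n_1})=O(\varepsilon/K)$ of $|\mu'|-|\mu|$. Averaging over bins proves the first claim.

We have $|\Gamma_n[\xi]|\le\frac12|\bar\xi^{(1)}-\bar\xi^{(2)}|+K\sqrt{2/n}$. Also $|D_{n_0}|\le2|\bar\xi''_{n_0}|$ and $|\mu''|\le2/\sqrt{n_0}$. Hence
$$
\mathbb ED_n^4=O(K^4/n^2)\ \text{ at every level},\qquad \mathbb ED_{n_0}^2=O(1/n_0). \tag{7}
$$
At every level, $r_n\ge1/(KnLy(n))$. Minkowski's inequality now gives
$$
\|Z\|_4\le O(1)\sum_{n=n_0,2n_0,\dots,n_1}\big(K^7L^3\,n\,y(n)^3\big)^{1/4}.
$$
By (5) the terms grow geometrically, and $y(n_1)=L^{-1/4}$. So $\mathbb EZ^4=O(K^{11}L^{9/4}\varepsilon^{-2})$, which is at most $L^{5/2}\varepsilon^{-2}$ for large $L$. ∎

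### B.3 Proof of Theorem 4

Clipping changes the mean by at most $\mathbb EZ^4/(L^{7/8}/\varepsilon)^3\le\varepsilon L^{-1/8}$. Thus $\mathbb E\widetilde Z=\Delta+o(\varepsilon)$. Since $V\ge\gamma L$, the increments in (4) are bounded by $o(1)$.

For $k$ i.i.d. nonnegative variables, $\mathbb P(\bar A\le\mathbb EA-t)\le\exp(-kt^2/(2\mathbb EA^2))$. This follows from $e^{-x}\le1-x+x^2/2$ for $x\geq0$. Applying it to $A=Z^2$ gives
$$
\mathbb P(V<\mathbb EZ^2)\le\delta^{\gamma^3\sqrt L/2}.
$$

Suppose $\Delta\ge\varepsilon$, and condition on a pilot with $V\ge\mathbb EZ^2$. Each increment has mean at most $-(\frac12-o(1))\varepsilon^2/V$ and second moment at most $(1+o(1))\varepsilon^2/V$. So $\exp((1-\gamma)S_k)$ is a supermartingale for large $L$. By Ville's inequality, the probability that (4) ever occurs is at most $\delta^{(1-\gamma)(1+2\gamma)}\le\delta^{1+\gamma/2}$. For $\delta\le\frac12$ and large $L$, the two error probabilities sum to at most $\delta$.

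Suppose $\Delta\le0$. For every pilot outcome, the increments have mean at least $(\frac12-o(1))\varepsilon^2/V>0$. Hence (4) occurs almost surely. ∎

### B.4 Proof of Lemma 5

Fix the bin. By symmetry assume $|\mu|\le|\mu'|$. Put $y_v=y(\mu^{-2})$, with $y(\infty)=L^{-1/4}$, and let $\bar y=\mathbb E_vy_v$.

**Cost.** The expected label count is $O(L^{-1/2})+\sum_{n_0<n<n_1}\mathbb Er_n$.

Call $n$ *transitional* if $n\le K$, or if one of $\sqrt n|\mu|$, $\sqrt n|\mu'|$, $\sqrt n|\mu''|$ lies in $[1/K,K^2]$. The sum of $1/n$ over transitional $n$ is $O(\log K)$. By (5), these times cost $O(MK^3L^{-3/4}\log K)=o(1)$.

At any other time, call a mean *small* or *large* according to whether its scaled magnitude lies below or above that interval. We use four bounds.

1. If a mean is large, its statistic has $\mathbb E(nR_n)_+=o(1)$. Indeed $nR_n\le K^3$, and $R_n>0$ forces the scaled sample mean below $K^{3/2}$ in magnitude. By Hoeffding's inequality this has probability $e^{-\Omega(K^4)}$.

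2. If $\mu$ is small, then $\mathbb E(nU_n[\xi])_+\le\kappa/2+o(1)$. To see this, take any sequence of such cases with $L\to\infty$, and pass to a subsequence on which $\operatorname{Var}\xi\to\sigma^2\le\frac14$. By the central limit theorem for bounded arrays, $nU_n$ converges in law to $\sigma^2(G^2-1)$, where $G$ is standard normal. Hoeffding's inequality gives uniform integrability, and $\mathbb E(G^2-1)_+=2\kappa$.

3. If $\mu''$ is small, then $\mathbb E(nR_n[\xi''])_+\le n\,\mathbb E\,\bar\xi_n''^{\,2}\le\rho_v+K^{-2}$.

4. If $\mu$ and $\mu'$ are both small, then $n\,\mathbb E|U_n[\xi']-U_n[\xi]|=O(\sqrt{\rho_v}+1/K)$. This follows from Cauchy–Schwarz and the inequalities $|\bar\xi'^2-\bar\xi^2|\le|\bar\xi''|(|\bar\xi|+|\bar\xi'|)$ and $|\hat\sigma'^2-\hat\sigma^2|\le\hat\sigma''(\hat\sigma+\hat\sigma')$.

Since $R_n\le U_n$, at every non-transitional time
$$
n\,\mathbb EH_n\le\frac\kappa2\,\mathbf 1\{n\le\mu^{-2}\}+O(M\sqrt{\rho_v})+o(1).
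$$
It remains to sum against $1/(Lny(n))$. This function decreases in $n$, so sums are bounded by integrals. Where $y$ is not clipped, $dn/(Lny)=-4\,dy$. The range where $y=L^{-1/4}$ contributes $O(L^{-1/4})$. The range where $y=1$ contributes at most $2\log(\bar\rho_v/\rho)/L$, whose average over bins is $O(1/L)$. The indicator term therefore contributes $\frac\kappa2\cdot4(1-\bar y)+o(1)$. The other terms contribute $O(M\sqrt\rho)+o(1)$, because $\mathbb E_v\sqrt{\rho_v}\le\sqrt{2\rho}$.

**Second moment.** By (6) and Minkowski's inequality, given the bin,
$$
\|Z/W\|_2\le\sum_{n=n_0,2n_0,\dots,n_1}\big(\mathbb E[D_n^2/r_n]\big)^{1/2}. \tag{8}
$$
By (7), the term $n=n_0$ is $O(L^{1/4})$.

For $n>n_0$, let $\mathcal G_n$ be the event that all four half-sample means of $\xi$ and $\xi'$ are within $\sqrt{K/n}$ of their expectations. Hoeffding's inequality gives $\mathbb P(\mathcal G_n^c)\le8e^{-K}$. By (7) and Cauchy–Schwarz,
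$$
\mathbb E[D_n^2/r_n;\mathcal G_n^c]=O(LK^3e^{-K/2}).
$$
The number of levels is $O(L+\log(\bar\rho_v/\rho))$, and its mean square over bins is $O(L^2)$. Since $K=\log^2L$, the events $\mathcal G_n^c$ contribute $o(1)$ to (8) in mean square over bins.

Let $t_n=T_n-T_{n/2}\ge0$. Call $\mu$ *active* at level $n$ if $K/2\le\sqrt n|\mu|\le3K$. This happens at no more than six levels. On $\mathcal G_n$ the following hold, and likewise for $\mu'$.

- We have $|\Gamma_n[\xi]-t_n(\mu)|\le4\sqrt{K/n}$.
- If $\mu$ is inactive, then $\Gamma_n[\xi]=0$. Either all three terms vanish, or all three means have the same sign and lie where the thresholding has no effect.
- If $\mu$ is active, then $R_n[\xi]\ge(1-o(1))\mu^2$.

Consider a level at which $\mu'$ is active. On $\mathcal G_n$ we have $|D_n|\le4|\mu''|+8\sqrt{K/n}$ and $H_n\ge K^2/(5n)$. If $|\mu''|\le4\sqrt{K/n}$, this gives $D_n^2/r_n=O(L/K)$. Otherwise $|\bar\xi_n''|$ lies between $\frac12|\mu''|$ and $\frac32|\mu''|$. As $|\mu''|\le2|\mu'|\le6K/\sqrt n$, we then have $R_n[\xi'']\ge\mu''^2/5$, and so $D_n^2/r_n=O(L/M)$. These levels contribute $\sqrt L\,(O(M^{-1/2})+o(1))$ to (8).

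Now consider a level at which only $\mu$ is active. Here $n\ge\mu^{-2}$, so $y(n)\le y_v$. On $\mathcal G_n$,
$$
r_n\ge(1-o(1))\frac{\mu^2}{Ly_v},\qquad |D_n|\le t_n(\mu)+\frac{8|\mu|}{\sqrt K}.
$$
Since $\sum_nt_n(\mu)\le|\mu|$, these levels contribute at most $(1+o(1))\sqrt{Ly_v}$.

Square (8), average over bins, and use $W\le1+\rho$. ∎

### B.5 Proof of Theorem 6

Use the drift and increment bounds from B.3. Wald's identity bounds the expected number of probes after the pilot by
$$
(2+O(\gamma)+o(1))\,\mathbb E[V]\,\varepsilon^{-2}\log(1/\delta),
\qquad \mathbb EV=\mathbb EZ^2+\gamma L.
$$
Add the pilot. By Wald's identity again, the expected label count is the expected number of probes times the expected cost of one. By Lemma 5, its leading term is
$$
4\kappa\,\bar y(1-\bar y)\,L\,\varepsilon^{-2}\log(1/\delta).
$$
Since $4\bar y(1-\bar y)\le1$, and the remaining terms have the stated order, the theorem follows. ∎

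### B.6 Proof of Proposition 7

Each construction has an agreement cell and a disagreement cell, with $Y=1$ on the latter. The two worlds differ only in the agreement labels, which are $\mathrm{Bern}(p)$ in the benign world and $\mathrm{Bern}(q)$ in the other. Let $N$ count agreement labels. For any event $E$ determined when the auditor stops, the change-of-measure inequality states that
$$
\mathbb E_0[N]\,\mathrm{kl}(p,q)\ge\mathrm{kl}(\mathbb P_0(E),\mathbb P_1(E))
$$
(Kaufmann et al., 2016, Lemma 1). When $E$ is the event that SAFE is issued, the right side is at least $\log(1/\delta)$.

(a) Give the disagreement cell mass $\rho_0=\varepsilon/(2-3v)\le\varepsilon$. Let $f\equiv v$, and let $g=2v$ on that cell. With $p=v$ we have $\Delta=-\rho_0v<0$. With $q=v-\rho_0(1-v)/(1-\rho_0)$, the incumbent is calibrated and $\Delta=\rho_0(2-3v)=\varepsilon$. Since $0\le p-q\le\varepsilon\le v/4$,
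$$
\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{2\varepsilon^2}v.
$$

(b) Give the disagreement cell mass $2\varepsilon$. Let $f\equiv\frac12$, and let $g=1$ on that cell. With $p=\frac12$ the candidate is calibrated, so $\Delta\le0$. With $q=\frac12-\varepsilon/(1-2\varepsilon)$, the incumbent is calibrated and $|\mathbb E[Y-g]|=\varepsilon$, so $\Delta\ge\varepsilon$. Finally, $\mathrm{kl}(p,q)=-\frac12\log(1-4(p-q)^2)\le3\varepsilon^2$. ∎

### B.7 Proof of Lemma 8

**Reduction to Brownian motion.** Given $a$, let $B$ be a Brownian motion with drift $a$. Observe it at the successive times at which it has moved by $\pm1$. The resulting signs are i.i.d. with mean $\tanh a$, and each takes expected time $\tanh(a)/a\le1$. So $\nu$ corresponds to a Brownian stopping time $\tau$ with $\mathbb E\tau\le\mathbb E\nu$. Observing the whole path up to $\tau$ can only increase $\mathbb E\hat\theta^2$. It therefore suffices to prove the bound for Brownian stopping times. By truncation and bounded martingale convergence, we may take $\tau$ bounded.

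Write $\mathbb E_\circ$ for expectation with zero drift, and $\Lambda_r=\cosh(rB_t)e^{-r^2t/2}$. Define
$$
\bar\Lambda_t=\int\Lambda_{|a|}\,dG_0,\qquad
\Theta_t=\int\theta\,\Lambda_{|a|}\,dG_0,\qquad
\omega(t)=\int e^{-a^2t/2}\,dG_0 .
$$
The function $\omega$ is smooth and nonincreasing, and $\sqrt\gamma\le\omega(t)\le\bar\Lambda_t$. The process $\bar\Lambda$ is the likelihood ratio of the mixture against zero drift. Therefore
$$
\mathbb E\hat\theta^2=\mathbb E_\circ\big[\Theta_\tau^2/\bar\Lambda_\tau\big],\qquad
\mathbb E\tau=\mathbb E_\circ[\tau\bar\Lambda_\tau]=\mathbb E_\circ\!\int_0^\tau\!\bar\Lambda_t\,dt\ \ge\ \mathbb E_\circ\!\int_0^\tau\!\omega(t)\,dt. \tag{9}
$$

**A pointwise bound.** We claim that for all $t>0$, with $Q_t$ as in Lemma 13 and a constant $C_\gamma$,
$$
\frac{\Theta_t^2}{\bar\Lambda_t}\le\big(1+O(\gamma)+o(1)\big)\frac{\lambda^2}{2L}\,\omega(t)Q_t+\frac{C_\gamma\lambda^2}{L^2}\,t\,\bar\Lambda_t. \tag{10}
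$$
On $[a_0,\rho]$ we have $F\,dF=dr/(2Lr)$. Using the definition of $\theta(0)$,
$$
\Theta_t=\frac\lambda{2L}\int_{a_0}^\rho(\Lambda_r-1)\frac{dr}{r^2}.
$$
Put $u=|B_t|/\sqrt t$ and $z=r\sqrt t$, so that $\Lambda_r=\cosh(zu)e^{-z^2/2}$. Split $\Theta_t=\Theta^{(1)}+\Theta^{(2)}+\Theta^{(3)}$. Here $\Theta^{(2)}$ and $\Theta^{(3)}$ are the integrals $\int\theta\Lambda_r\,dF$ over $1\le z\le L$ and over $z>L$, and $\Theta^{(1)}$ is the remainder.

For $z\le1$ we have $|\Lambda_r-1|\le z^2\cosh u$. For $z>L$ we have $\theta(r)\le\lambda\sqrt t/L$. Always $\Lambda_r\le e^{u^2/2}$. Hence
$$
|\Theta^{(1)}|\le\frac{\lambda\sqrt t}{L}e^u,\qquad
0\le\Theta^{(2)}\le\frac{\lambda\sqrt t}{2L}e^{u^2/2},\qquad
0\le\Theta^{(3)}\le\frac{\lambda\sqrt t}{L}\bar\Lambda_t. \tag{11}
$$
By Lemma 13 and the growth of $J$, there is $u_0=u_0(\gamma)$ such that $J(u)\le(1+\gamma)h(u)$ and $e^{2u}\le h(u)$ for all $u>u_0$. For $u\le u_0$, (10) follows from (11) and $\bar\Lambda_t\ge\sqrt\gamma$.

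Let $u>u_0$. For $r\in[a_0,\rho]$ with $z\le L$,
$$
\omega(t)\ge e^{-1/(2L^2)}\,G_0\big(|a|\le r/L^2\big)\ge e^{-1/(2L^2)}\sqrt{F(r)^2-\frac{2\log L}{L}}=(1-o(1))F(r),
$$
because $F(r)^2\ge\gamma$. Cauchy–Schwarz now gives
$$
\frac{(\Theta^{(2)})^2}{\bar\Lambda_t}\le\int_{1\le z\le L}\theta^2\Lambda_r\,dF
=\frac{\lambda^2}{2L}\int_{1\le z\le L}F(r)\Lambda_r\frac{dr}{r^3}
\le(1+o(1))\frac{\lambda^2}{2L}\,\omega(t)\,t\,J(u).
$$
Here $tJ(u)\le(1+\gamma)Q_t$. By (11),
$$
\frac{(\Theta^{(1)})^2}{\bar\Lambda_t}\le\frac{\lambda^2}{\gamma L^2}\,\omega(t)Q_t,\qquad
\frac{(\Theta^{(3)})^2}{\bar\Lambda_t}\le\frac{\lambda^2}{L^2}\,t\,\bar\Lambda_t.
$$
Combining these through $(x+x')^2\le(1+\gamma)x^2+(1+1/\gamma)x'^2$, with $x=\Theta^{(2)}$, proves (10).

**Conclusion.** Evaluate (10) at $\tau$, noting that $\Theta_0=0$, and take $\mathbb E_\circ$. By Lemma 13 and (9),
$$
\mathbb E\hat\theta^2\le\big(1+O(\gamma)+o(1)\big)\frac{c\lambda^2}{2L}\,\mathbb E\tau .
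$$
Since $c=1/(4\kappa)$, this is the claim. ∎

### B.8 Proof of Theorem 9

Replacing $\rho$ by $\rho/L$ changes $L$ by a factor $1-o(1)$. So we may assume $\rho=o(1)$.

**Construction.** Take $m$ agreement cells of mass $(1-\rho)/m$ and $m$ disagreement cells of mass $\rho/m$. The input reveals only its cell. Choose distinct scores $v_1,\dots,v_m\in(\frac12-\frac{\gamma\varepsilon}4,\frac12)$.

- On agreement cell $j$, both models output $v_j$, and $\mathbb P(Y=1)=(1+\tanh a_j)/2$.
- On disagreement cell $j$, we have $Y=1$, $f=v_j$ and $g=v_*$, where $v_*>\frac12$ is chosen below.

In world $i\in\{0,1\}$, the $a_j$ are drawn independently from $G_i$. Since $|a_j|\le\rho$, we have $(1-\rho)\tanh a_j+\rho\ge0$. So, up to an error of at most $\gamma\varepsilon/2$ from the offsets of the $v_j$,
$$
\Delta=\frac{1-\rho}{2m}\sum_j\big(|\tanh a_j|-\tanh a_j\big)-\rho\big(v_*-\tfrac12\big). \tag{12}
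$$
Choose $v_*$ so that the right side has mean $-\gamma\varepsilon$ in world $0$. Because $\int|a|\,dG_0=o(\rho)$, this value lies in $(\frac12,1)$.

Choose $\lambda$ so that the mean in world $1$ is $(1+\gamma)\varepsilon$. Both priors are symmetric, and
$$
\int|a|\,\theta\,dG_0=\lambda\int_{a_0}^\rho F\,dF=\frac{\lambda(1-\gamma)}2.
$$
Hence $\lambda=(1+o(1))\,4\varepsilon(1+2\gamma)/(1-\gamma)$.

By Hoeffding's inequality applied to (12), world $0$ has $\Delta\le0$ and world $1$ has $\Delta\ge\varepsilon$, each except with probability at most
$$
\zeta=2\exp\big(-m\gamma^2\varepsilon^2/(2\rho^2)\big).
$$

**Change of measure.** Suppose the auditor uses at most $N$ agreement labels in expectation on every benign instance. Halt it before it exceeds $N/\sqrt\zeta$ such labels. In world $0$ the halted auditor uses at most $(1+\sqrt\zeta)N$ of them in expectation, and issues SAFE with probability at least $1-\zeta-\sqrt\zeta$. In world $1$ it issues SAFE with probability at most $\delta+\zeta$.

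Let $\nu_j$ be the number of labels bought in agreement cell $j$. Let $\hat\theta_j$ be the world-$0$ posterior mean of $\theta(a_j)$ given those labels. The likelihood ratio of the transcript, world $1$ against world $0$, is $\prod_j(1+\hat\theta_j)$.

The auditor's randomness, the unlabeled stream and the label sequences of the other cells are independent of cell $j$. So $\nu_j$ is a bounded randomized stopping time for that cell. In particular, $\mathbb E_0\hat\theta_j=0$. Since $\|\theta\|_\infty=o(1)$, Lemma 8 bounds the divergence between the transcripts by
$$
\sum_j\mathbb E_0\big[-\log(1+\hat\theta_j)\big]\le\frac{1+o(1)}2\sum_j\mathbb E_0\hat\theta_j^2
\le\big(1+O(\gamma)+o(1)\big)\frac{\varepsilon^2}{\kappa L}\,(1+\sqrt\zeta)N .
$$
For small $\zeta$, data processing shows that this divergence is at least $\mathrm{kl}(1-\zeta-\sqrt\zeta,\ \delta+\zeta)$. Let $m\to\infty$, so that $\zeta\to0$ and this quantity tends to $\log(1/\delta)$. Then let $L\to\infty$, and finally $\gamma\to0$. ∎

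### B.9 Proofs of the corollaries

**Corollary 10.** In Theorem 6, take the limit in $\rho$ and $L$, and then let $M\to\infty$ and $\gamma\to0$. Together with Theorem 9 this gives the asymptotic formula.

For the uniform rate, fix $M=1$ and $\gamma=\frac14$. Theorems 6 and 9 apply once $L$ exceeds a constant $L_0$. For $L\le L_0$, use monotonicity in $\rho$ for the upper bound, and Proposition 7(a) with $v=\frac13$ for the lower bound. ∎

**Corollary 11.** Run probes on the bins of $g$ alone, with $\rho=1$, $W=1$ and $H_n=(R_n[\xi'])_+$. Drop all terms involving $f$. In the proof of Lemma 5, the errors $O(M\sqrt\rho)$ and $O(M^{-1/2}+\rho)$ arise only from the second model, so they disappear. Use $\widetilde Z_i-\beta$ in (4). We may assume $\beta\in[0,1]$, so this shift changes second moments by $o(L)$, and B.3 and B.5 apply.

For the lower bound, use B.8 with $\rho=1/\log(1/\varepsilon)$. As $m\to\infty$, $\mathrm{ECE}(f)$ concentrates at $\rho/2$ in both worlds, up to the score offsets already allowed for. So the argument applies with $\beta=\rho/2$. ∎

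**Corollary 12.** For the lower bound, use B.8 with $m-1$ cells of each kind and disagreement $\rho'=\min\{\rho,\varepsilon(m-1)^{1/3}\}$. Then $\zeta\to0$ as $\rho'/\varepsilon\to\infty$, which suffices for fixed $\delta$. When $\rho'/\varepsilon$ is bounded, use Proposition 7(a).

For the upper bound, Corollary 10 covers $m\ge\rho/\varepsilon$. Otherwise we estimate each model's ECE separately, enlarging $m$ to a large constant if necessary. Use one-model probes with $\rho$ and every $\bar\rho_v$ replaced by $\varepsilon\sqrt m$, and omit the term $D_{n_0}$. Each probe costs $O(1)$ labels in expectation and has second moment $O(\log m)$. Average $O(\varepsilon^{-2}\log m)$ of them.

The omitted quantity is $\sum_vw_v\,\mathbb ET_{n_0}(\bar\xi_{n_0})$. Estimate it from $\lceil Cw_v/(\varepsilon^2n_0)\rceil$ batches of $n_0$ labels in each bin. Each batch has variance at most $1/n_0$, so the total variance is at most $\varepsilon^2/C$. The cost is at most $C\varepsilon^{-2}+mn_0=O(\varepsilon^{-2})$ for constant $C$.

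With suitable constants, the resulting $\hat\Delta$ is within $\varepsilon/3$ of $\Delta$ with probability at least $\frac23$. Repeat this independently. Issue SAFE once the runs with $\hat\Delta<\varepsilon/2$ outnumber the others by $\lceil\log_2(1/\delta)\rceil$. By the gambler's ruin formula this auditor is valid, and on benign updates it uses $O(\log(1/\delta))$ runs in expectation. ∎
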